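# On the worst-case loss along continuous paths of the disjunctive regularization for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the local convergence theory for the disjunctive regularization of Lämmel and Shikhman can be upgraded to a guarantee on objective values. We consider problems with $\kappa$ complementary pairs of variables and a strongly convex objective of condition number at most $K$. We follow continuous paths of M-stationary points of the regularized problems, starting at the minimizer of the convex relaxation. The loss of a path is the objective gap of its limit divided by that of a global minimizer, both measured from the relaxation. For every $K>1$ we construct quadratic instances with loss at least of order $\kappa^{\gamma}$, where $\gamma=\exp(-2\pi\sqrt K/(K-1))$. Their path is unique, consists of strict local minimizers, avoids all re-entering corners, and ends at a nondegenerate local minimizer. On the same instances the Scholtes regularization leads to a global minimizer. The constant $2\pi$ is optimal: the worst-case exponent is $\exp(-(2\pi+o(1))/(K-1))$ as $K\to1$. The upper bound covers nonquadratic objectives and arbitrary changes of branch, but not paths with jumps.

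**MSC-classification:** 90C33, 90C26, 90C31

## 1 Introduction

Our subject is the mathematical program with complementarity constraints

$$
\text{MPCC}:\quad \min_x f(x)\quad\text{s.t.}\quad x\in M=\{x\in\mathbb R^n \mid F_{1,j}(x)F_{2,j}(x)=0,\ F_{1,j}(x)\ge0,\ F_{2,j}(x)\ge 0,\ j=1,\dots,\kappa\}.
$$

Regularization methods relax the equations by means of a parameter $t>0$ and then drive $t$ to zero. The regularization $\mathrm S(t)$ of Scholtes [14] replaces them by $F_{1,j}(x)F_{2,j}(x)\le t$. Lämmel and Shikhman [10] introduced the disjunctive regularization

$$
\mathrm D(t):\quad \min_x f(x)\quad\text{s.t.}\quad \max\{t-F_{1,j}(x),\,t-F_{2,j}(x)\}\ge0,\ \ F_{1,j}(x)\ge0,\ \ F_{2,j}(x)\ge0,\ \ j=1,\dots,\kappa .
$$

It has the same feasible set as the regularization $\mathrm{KS}(t)$ of Kanzow and Schwartz [5].

It is shown in [10] that nondegenerate minimizers of $\mathrm D(t)$ and of MPCC generically correspond to each other. For small $t$, the approximating minimizers stay away from the re-entering corners $F_{1,j}=F_{2,j}=t$. The authors offer this as an explanation of their experiments, in which $\mathrm D(t)$ often gives better objective values than $\mathrm S(t)$. Their theory is local, however, and does not say which minimizer is reached.

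We examine what can be guaranteed about its value in a very favorable setting. The constraint functions are coordinates, $f$ is strongly convex with condition number at most $K$, and the M-stationary points of $\mathrm D(t)$ are traced continuously from the minimizer of the convex relaxation. Let $\gamma(K)$ be the exponent with which the worst-case loss grows in $\kappa$, see Definition 3. We prove

$$
\gamma(K)\ge\exp\Big(-\frac{2\pi\sqrt K}{K-1}\Big)\ \text{ for all }K>1,\qquad\qquad \lim_{K\downarrow1}\,(K-1)\log\frac1{\gamma(K)}=2\pi .
$$

Hence no condition number $K>1$ admits a guarantee independent of the dimension. This remains so if the corners are avoided along the whole path and the limit satisfies all nondegeneracy conditions of [10]. In our instances the Scholtes regularization reaches a global minimizer.

For the lower bound we arrange the pairs in groups on geometrically decreasing scales. The displacements of the earlier groups add up to a narrow peak in the next group, exactly when that group has to choose its branch. For the upper bound we show that no path can do asymptotically better. The difficulty is that a pair may be released and caught again on its other branch arbitrarily often. Each such change forces a dip in a certain scalar function, and Lemma 2 bounds peaks and dips together with the sharp constant.

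Section 2 fixes the setting and collects basic properties of paths. Section 3 contains the lower and upper bounds. Section 4 relates them to earlier work and states their limits.

We write $|\cdot|$ for the Euclidean norm, $v^+$ for the componentwise positive part, and $v_U$ for the subvector with indices in $U$.

## 2 Preliminaries

### 2.1 Preliminaries on the disjunctive regularization

**Definition 1 (Problem class).** Let $K>1$. An MPCC belongs to $\mathcal P(\kappa,K)$ if

- $n\ge2\kappa$, $F_{1,j}(x)=x_j$ and $F_{2,j}(x)=x_{\kappa+j}$;
- $f\in C^2(\mathbb R^n,\mathbb R)$ and $\mu I\preceq D^2f\preceq LI$ on $\mathbb R^n$, with $\mu>0$ and $L/\mu\le K$;
- the minimizer $z$ of $f$ subject to $F_1\ge0$, $F_2\ge0$ does not lie in $M$.

The last condition only excludes the case where the relaxation already solves the problem. MPCC-LICQ holds at all feasible points. After shifting and scaling $f$ we may assume

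$$
f(z)=0,\qquad \mu=\frac{2}{K+1},\qquad L=\frac{2K}{K+1}.
$$

We put $\varepsilon=(K-1)/2$ and note that $L\le1+\varepsilon$. Let $x^*$ be a global minimizer of MPCC and $f^*=f(x^*)>0$. From each pair we select an index $i$ with $x_i^*=0$, and we call the set of these indices $U$.

Define $r(x)=-\nabla f(x)$ and $y(x)=x+r(x)$. The Jacobian of $y$ has norm at most $\varepsilon/(1+\varepsilon)$. Since $x=y-r$, we obtain

$$
|y(x')-y(x)|\le\tfrac{\varepsilon}{1+\varepsilon}|x'-x|,\qquad |y(x')-y(x)|\le\varepsilon\,|r(x')-r(x)|. \tag{1}
$$

We also use the standard inequality [12, Theorem 2.1.5]

$$
|r(x')-r(x)|^2\le 2L\big(f(x')-f(x)+r(x)^T(x'-x)\big). \tag{2}
$$

Let $F_1(x),F_2(x)\ge0$. Optimality of $z$ gives $r(z)\le0$, $r(z)^T(x-z)\le0$ and $f(x)\ge\frac\mu2|x-z|^2$. Together with (2) and $|x_U|\le|x-z|+|z-x^*|$, this yields

$$
|r(x)^+|\le|r(x)-r(z)|\le\sqrt{2Lf(x)},\qquad |x_U|\le\sqrt{2/\mu}\,\big(\sqrt{f(x)}+\sqrt{f^*}\big). \tag{3}
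$$

For our class, the stationarity notions of [10] read as follows.

**Definition 2 (Stationarity).** Let $x$ be feasible for $\mathrm D(t)$. The pair $j$ is *in contact* if $\min\{x_j,x_{\kappa+j}\}=t$. The point $x$ is *C-stationary* if $r_i(x)=0$ for $i>2\kappa$ and, for $i\le2\kappa$,

$$
r_i(x)<0\ \Rightarrow\ x_i=0,\qquad\quad r_i(x)>0\ \Rightarrow\ x_i=t\text{ and the pair of }i\text{ is in contact}.
$$

It is *M-stationary* if, in addition, no pair carries two positive entries of $r(x)$.

Local minimizers of $\mathrm D(t)$ and Karush-Kuhn-Tucker points of $\mathrm{KS}(t)$ are M-stationary, see [10, Sections 2 and 4]. Nondegeneracy is understood as in [10]. It requires the tailored LICQ, nonvanishing multipliers for active inequality and biactive constraints, and a nonsingular restricted Hessian. The further condition MPCC-ND4 requires that the non-biactive multipliers of MPCC do not vanish either.

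### 2.2 Preliminaries on paths

**Definition 3 (Path and loss).** A *path* is a continuous map $t\mapsto x(t)$ on $(0,\infty)$ such that $x(t)$ is M-stationary for $\mathrm D(t)$, and $x(t)=z$ for all large $t$. Its *loss* is

$$
\rho=\frac{f(\bar x)-f(z)}{f^*-f(z)},\qquad \bar x=\lim_{t\to0}x(t).
$$

Let $R(\kappa,K)$ be the supremum of the losses of all paths of all problems in $\mathcal P(\kappa,K)$. We put

$$
\gamma(K)=\limsup_{\kappa\to\infty}\frac{\log R(\kappa,K)}{\log\kappa}.
$$

The limit $\bar x$ exists by Lemma 1 below. Put $t_0=\sqrt{2f^*/\mu}$. We use the logarithmic time $s$ given by $t=t_0e^{-s}$, and a dot denotes the derivative in $s$. Along a path we regard $t,x,r,y$ as functions of $s$. We put $\varphi=f(x)$ and $\psi=\sum_ir_i^+$, and let $k$ be the number of pairs in contact.

**Lemma 1 (Paths).** *Every path is Lipschitz continuous in $t$ and equals $z$ for $t\ge t_0$. Moreover,*

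$$
\dot\varphi=t\psi\ \text{ a.e.},\qquad \psi\le\sqrt k\,|r^+|,\qquad t\sqrt k\le|x_U|. \tag{4}
$$

*If $\varepsilon<1$, then for $s<s'$*

$$
|\dot r|\le\frac{t\sqrt k}{1-\varepsilon}\ \text{ a.e.},\qquad\quad \varphi(s')-\varphi(s)\le t(s)\psi(s)+\frac1{1-\varepsilon}\int_s^{s'}t^2k . \tag{5}
$$

*Proof.* By (3) we have $|z_U|\le t_0$. So for $t>t_0$ no pair is in contact near $z$, and $z$ is the only stationary point there. By continuity the path stays at $z$ down to $t_0$.

Fix $t$, let $t'$ be close to $t$, and write $\Delta$ for the increment between them. If $r_i$ vanishes at both parameters, then $\Delta x_i=\Delta y_i$. Otherwise, by continuity, either $x_i$ equals the parameter at both of them, or it equals zero at both. Thus $|\Delta x|\le|\Delta y|+\sqrt n\,|\Delta t|$, and (1) gives $|\Delta x|\le(1+\varepsilon)\sqrt n\,|\Delta t|$. This local bound holds at every $t$, so the path is Lipschitz.

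We have $\dot x_i=-t$ where $r_i>0$, and $\dot x_i=0$ where $r_i<0$. Hence $\dot\varphi=-r^T\dot x=t\psi$. By M-stationarity at most $k$ entries of $r$ are positive. Each pair in contact contributes an entry of size at least $t$ to $x_U$. This proves (4).

Almost everywhere, $\dot r_i$ equals $\dot y_i+t$, $\dot y_i$ or $0$, according as $r_i$ is positive, negative or zero. By (1), $|\dot r|\le\varepsilon|\dot r|+t\sqrt k$, which is the first part of (5). It follows that $\dot\psi\le\sqrt k\,|\dot y|+tk\le tk/(1-\varepsilon)$. Integrating $\dot\varphi=-\dot t\,\psi$ by parts gives the second part. ∎

## 3 Main results

### 3.1 Lower bound

**Theorem 1 (Lower bound).** *Let $K>1$ and $\gamma=\exp\big(-2\pi\sqrt K/(K-1)\big)$. There are $c_K>0$ and, for arbitrarily large $\kappa$, problems in $\mathcal P(\kappa,K)$ with quadratic $f$ and the following properties.*

*(a) There is exactly one path. Each $x(t)$ is a strict local minimizer of $\mathrm D(t)$, and none of its pairs lies at a re-entering corner. We have $x(t)=z$ for $t\ge3$, and $x(t)$ is nondegenerate for all but finitely many $t\in(0,3)$.*

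*(b) The limit $\bar x$ is a nondegenerate local minimizer of MPCC fulfilling MPCC-ND4, and the loss is at least $c_K\kappa^\gamma$.*

*(c) There is exactly one continuous curve of Karush-Kuhn-Tucker points of $\mathrm S(t)$, $t>0$, which equals $z$ for large $t$. It consists of global minimizers of $\mathrm S(t)$ and converges to a global minimizer of MPCC.*

*Proof.* Put $\hat\varepsilon=(K-1)/(2\sqrt K)$ and $c=\sqrt{1+\hat\varepsilon^2}$. Then $\gamma=e^{-\pi/\hat\varepsilon}$ and $\hat\varepsilon/c=(K-1)/(K+1)$.

**Step 1: A kernel.** For $p\in(0,1)$ let $q=p^\gamma$ and $\sigma=p/q<1$. Define

$$
A(\zeta)=\sum_{m\ge0}(q^m-p^m)\zeta^m=(q-p)\,\zeta\,B(\zeta)^2,\qquad B(\zeta)=\big((1-q\zeta)(1-p\zeta)\big)^{-1/2}=\sum_{m\ge0}B_m\zeta^m .
$$

The series $(1-p\zeta)B(\zeta)=\exp\sum_{m\ge1}(q^m-p^m)\zeta^m/(2m)$ has positive coefficients. Hence $B_{m+1}>pB_m>0$. The Fourier coefficients of $|A|=(q-p)|B|^2$ on the unit circle are $g_m=(q-p)\sum_{i\ge0}B_iB_{i+|m|}$. Therefore

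$$
0<g_m\le g_0\quad(m\in\mathbb Z),\qquad\quad g_{m+1}>p\,g_m\quad(m\ge0). \tag{6}
$$

In $g_0=\frac1\pi\int_0^\pi|A(e^{i\vartheta})|\,d\vartheta$ substitute $\vartheta=\omega\log(1/p)$. Fatou's lemma gives

$$
\liminf_{p\uparrow1}g_0\ \ge\ \frac{1-\gamma}\pi\int_0^\infty\frac{d\omega}{\sqrt{(\gamma^2+\omega^2)(1+\omega^2)}}\ >\ \frac{1-\gamma}\pi\int_0^\infty\frac{d\omega}{(\gamma+\omega)(1+\omega)}=\frac{\log(1/\gamma)}\pi=\frac1{\hat\varepsilon}.
$$

We fix $p$ with $\hat\varepsilon g_0>1$, and then $\lambda$ with $1<\lambda<\min\{2,\hat\varepsilon g_0\}$.

**Step 2: A coupling matrix.** Let $N\ge2$. Put $a_0=3$ and $a_i=\sigma^i$ for $1\le i\le N$, and let

$$
d(t)=\big((a_i-t)^+\big)_{i=0}^N .
$$

For $1\le l\le N+1$, the nonzero entries of $d(\sigma^l)$ are exactly those with $i<l$. So these vectors form a basis of $\mathbb R^{N+1}$. Define a linear map $G$ on this space by

$$
(G\xi)_0=0,\qquad (G\xi)_1=\xi_0,\qquad \big(G\,d(\sigma^l)\big)_j=\lambda\,\sigma^l\,p^{\,j-l}\,\frac{g_{l-j}}{g_0}\quad(2\le j\le N). \tag{7}
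$$

We shall choose positive integers $\kappa_0,\dots,\kappa_N$ such that

$$
\sum_j\kappa_j(G\xi)_j^2\le\hat\varepsilon^2\sum_i\kappa_i\xi_i^2\qquad\text{for all }\xi. \tag{8}
$$

Write $\xi=\sum_l\alpha_l\,d(\sigma^l)$. For all $i\in\mathbb Z$ put

$$
\tilde\xi_i=p^{-i}\sum_l\alpha_l(\sigma^i-\sigma^l)^+=\sum_{l\ge i}\alpha_lq^{-l}\big(q^{l-i}-p^{l-i}\big).
$$

For $j\ge2$, (7) gives $p^{-j}(G\xi)_j=\frac\lambda{g_0}\sum_l\alpha_lq^{-l}g_{l-j}$. These two expressions are convolutions of the same sequence, with symbols $A$ and $\frac{\lambda}{g_0}|A|$. By Parseval's identity,

$$
\sum_{j=2}^Np^{-2j}(G\xi)_j^2\le\frac{\lambda^2}{g_0^2}\sum_{i\in\mathbb Z}\tilde\xi_i^2 .
$$

We have $\tilde\xi_i=0$ for $i>N$, and $\tilde\xi_i=p^{-i}\xi_i$ for $2\le i\le N$. With $S_0=\sum_l\alpha_l$ and $S_1=\sum_l\alpha_l\sigma^l$ we further have

$$
\tilde\xi_i=q^{-i}S_0-p^{-i}S_1\quad(i\le1),\qquad \xi_0=3S_0-S_1,\qquad \xi_1=\sigma S_0-S_1 .
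$$

Hence $\sum_{i\le1}\tilde\xi_i^2\le C_0(\xi_0^2+\xi_1^2)$, where $C_0>0$ does not depend on $N$. Take an integer $\nu\ge1$ with $(\nu+1)\lambda^2/g_0^2\le\nu\hat\varepsilon^2$, and put

$$
\kappa_j=\lceil\nu p^{-2j}\rceil\quad(j\ge2),\qquad \kappa_1=\lceil\nu C_0\rceil,\qquad \kappa_0=\lceil(1+\hat\varepsilon^{-2})\kappa_1\rceil .
$$

Since $\nu p^{-2j}\le\kappa_j\le(\nu+1)p^{-2j}$ for $j\ge2$, we get

$$
\sum_{j\ge2}\kappa_j(G\xi)_j^2\le\hat\varepsilon^2\Big(\kappa_1\xi_0^2+\sum_{i\ge1}\kappa_i\xi_i^2\Big).
$$

Adding $\kappa_1(G\xi)_1^2=\kappa_1\xi_0^2$ proves (8).

**Step 3: The problem.** Let $\kappa=\sum_i\kappa_i$ and $x=(w,u)\in\mathbb R^\kappa\times\mathbb R^\kappa$. Split the pairs into groups $0,\dots,N$ of sizes $\kappa_0,\dots,\kappa_N$. We identify vectors of $\mathbb R^{N+1}$ with vectors of $\mathbb R^\kappa$ that are constant on each group. Let $E$ be the $\kappa\times\kappa$ matrix that averages over each group and then applies $G$. Averaging is an orthogonal projection, so (8) gives $\|E\|\le\hat\varepsilon$.

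Fix $\beta\in(3,3c)$. Let $b$ equal $\beta$ on group 0 and vanish elsewhere. Define

$$
f(w,u)=\tfrac12|w-a|^2+\tfrac1{2c^2}\,\big|u-b-E(a-w)\big|^2 .
$$

A singular value decomposition of $E$ splits $D^2f$ into $2\times2$ blocks. The block of a singular value $\varsigma\le\hat\varepsilon$ has determinant $c^{-2}$ and trace $1+(1+\varsigma^2)/c^2\le2$. So all eigenvalues lie in $[1-\hat\varepsilon/c,\,1+\hat\varepsilon/c]=[\mu,L]$. The relaxed minimizer is $z=(a,b)\notin M$, and the problem belongs to $\mathcal P(\kappa,K)$.

**Step 4: The path.** For $t\ge0$ put

$$
w(t)=a-d(t)=\min\{a,t\},\qquad u(t)=b+G\,d(t).
$$

We claim that for every group $j$

$$
u_j(t)>0\ \text{ for }0\le t<3,\qquad\quad u_j(t)>t\ \text{ for }0\le t\le a_j. \tag{9}
$$

This is clear for $u_0=\beta$ and $u_1=(3-t)^+$. Let $j\ge2$. The function $u_j$ is affine between consecutive points of $3>\sigma>\dots>\sigma^N>0$. It vanishes at $3$ and is positive at every $\sigma^l$, $1\le l\le N+1$. By (6) and (7), the quotient $u_j(\sigma^l)/\sigma^l$ equals $\lambda>1$ for $l=j$ and increases strictly for $l\ge j$. In particular, it increases from $l=N$ to $l=N+1$. Since $u_j$ is affine on $[0,\sigma^N]$, this forces $u_j(0)>0$. Interpolation gives (9).

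At $x(t)=(w(t),u(t))$ we have $\nabla_wf=-d(t)$ and $\nabla_uf=0$. So $x(t)$ is the unique minimizer of $f$ on the convex set $Q_t=\{0\le w\le t,\ u\ge0\}$. By (9), each pair satisfies $w_j(t)<t$ or $u_j(t)>t$. Thus no pair lies at a re-entering corner.

Moreover, for $t>0$ and $t'$ close to $t$, the feasible set of $\mathrm D(t')$ coincides with $Q_{t'}$ near $x(t)$. Hence $x(t)$ is a strict local minimizer, and $x(t')$ is the only C-stationary point of $\mathrm D(t')$ near $x(t)$. The set of parameters at which another path agrees with ours is therefore open, closed and nonempty. This proves uniqueness.

If $t\in(0,3)$ differs from all $a_j$, the only active constraints are $w_j=t$, with multipliers $a_j-t>0$. The Hessian is positive definite, so (a) follows.

Near $\bar x=(0,u(0))$ the set $M$ is given by $w=0$, and the multipliers are $-a_j\ne0$. Thus $\bar x$ is a nondegenerate local minimizer fulfilling MPCC-ND4. Finally,

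$$
f(\bar x)\ge\tfrac12\kappa_Na_N^2\ge\tfrac\nu2\,q^{-2N}=\tfrac\nu2\,(p^{-2N})^\gamma,\qquad f^*\le f(a,0)=\frac{\kappa_0\beta^2}{2c^2}.
$$

Here $\kappa_0$ does not depend on $N$, and $\kappa=O(p^{-2N})$. Letting $N$ grow proves (b).

**Step 5: The Scholtes regularization.** The rows of $E$ in group 0 vanish. Hence $f$ is at least the sum, over the pairs of group 0, of

$$
f_0(w_0,v_0)=\tfrac12(w_0-3)^2+\tfrac12(v_0-\beta')^2,\qquad v_0=u_0/c,\quad\beta'=\beta/c<3 .
$$

Equality holds exactly if $w=a$ and $u=E(a-w)$ outside group 0.

For $0\le\eta<\beta'/3$ the function $f_0+\eta w_0v_0$ is strongly convex. Its minimizer is

$$
w_0=\frac{3-\eta\beta'}{1-\eta^2},\qquad v_0=\frac{\beta'-3\eta}{1-\eta^2},\qquad w_0>v_0>0 .
$$

If $H$ denotes its Hessian, the derivative of $w_0v_0$ in $\eta$ is $-(v_0,w_0)H^{-1}(v_0,w_0)^T<0$. So $t=c\,w_0v_0$ decreases strictly from $3\beta$ to $0$. By Lagrangian sufficiency, $(w_0,v_0)$ is the unique minimizer of $f_0$ subject to $c\,w_0v_0\le t$. From $3-w_0=\eta v_0<w_0$ we get $w_0>3/2$. Hence

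$$
0\le3-w_0\le v_0=\frac t{c\,w_0}\le\frac{2t}3 .
$$

Use this point for all pairs of group 0. For $j\ge1$ put $w_j=a_j$ and $u_j=G_{j0}(3-w_0)$. We have $G_{10}=1$. For $j\ge2$, (6) and (7) give $G_{j0}=(Gd(\sigma))_j/(3-\sigma)\in(0,1]$. Therefore $u_j\ge0$ and $w_ju_j<t$.

The resulting point is feasible for $\mathrm S(t)$ and attains the lower bound on $f$. So it is the unique global minimizer for $t\le3\beta$, while $z$ is the unique global minimizer for $t\ge3\beta$. These points depend continuously on $t$ and tend to $(a,0)\in M$. Since $M$ is contained in every feasible set of $\mathrm S(t)$, the limit is a global minimizer of MPCC.

Along this curve LICQ holds, and the Hessian of the Lagrange function is positive definite because $\eta<1$. Under LICQ and the strong second order sufficient condition, a Karush-Kuhn-Tucker point is locally unique, also for nearby parameters [7]. Uniqueness of the curve follows as in Step 4. ∎

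### 3.2 Upper bound

For a Lipschitz function $v$ on $\mathbb R$ with compact support, scalar or vector valued, put

$$
\|v\|^2=\int|\dot v|^2\,ds+\frac1\pi\int_0^\infty\!\!\int|v(s+h)-v(s)|^2\,ds\,\frac{dh}{h^2}=\frac1{2\pi}\int(\omega^2+|\omega|)\,|\hat v(\omega)|^2\,d\omega .
$$

Here $\hat v$ is the Fourier transform, and we used $\int_0^\infty2(1-\cos\omega h)h^{-2}dh=\pi|\omega|$. For a continuous scalar function $v$ put

$$
\operatorname{dip}_v(s,h)=\Big(v(s)-\min_{[s,s+h]}v\Big)\Big(v(s+h)-\min_{[s,s+h]}v\Big).
$$

**Lemma 2 (Peaks and dips).** *For every $\theta>0$ there is $T_\theta$ with the following property. Let $T\ge T_\theta$, $\Lambda=\frac1\pi\log T$ and $s^*\in[-T,T]$. Let $v$ be a scalar Lipschitz function with compact support that vanishes on $(-\infty,0]$. Then*

$$
\Lambda\,v(s^*)^2+\frac2\pi\int_1^T\!\!\int_{s^*}^\infty\operatorname{dip}_v(s,h)\,ds\,\frac{dh}{h^2}\ \le\ (1+\theta)\,\Lambda^2\,\|v\|^2 .
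$$

*Proof.* **Step 1: The dual norm.** Let

$$
\Gamma(s)=\frac1\pi\int_0^\infty\frac{1-\cos\omega s}{\omega+\omega^2}\,d\omega=\frac1\pi\int_0^\infty\frac{1-e^{-\omega|s|}}{\omega(1+\omega^2)}\,d\omega .
$$

The second form follows by rotating the contour to the imaginary axis. For $s>0$ it gives

$$
\max\{0,\,s^{-1}-2s^{-3}\}\le\pi\Gamma'(s)\le s^{-1},\qquad \pi|\Gamma''(s)|\le s^{-2}. \tag{10}
$$

In particular, $\Gamma(s)-\frac1\pi\log(1+|s|)$ is bounded. For compactly supported signed measures of total mass zero define

$$
\langle\nu,\nu'\rangle=-\iint\Gamma(s-s')\,d\nu(s)\,d\nu'(s')=\frac1{2\pi}\int\frac{\hat\nu(\omega)\overline{\hat\nu'(\omega)}}{|\omega|+\omega^2}\,d\omega .
$$

By the Cauchy-Schwarz inequality,

$$
\Big(\int v\,d\nu\Big)^2\le\|v\|^2\,\langle\nu,\nu\rangle. \tag{11}
$$

Suppose $\nu$ is the difference of the uniform probability measure on an interval of length $h\ge1$ and a unit point mass within distance $3h$ of all points of that interval. Then, with absolute constants,

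$$
\langle\nu,\nu\rangle\le\tfrac2\pi\log(1+3h)-\tfrac1\pi\log h+C\le\tfrac1\pi\log h+C'. \tag{12}
$$

**Step 2: Almost orthogonality.** Fix $\eta\in(0,1)$ and $h\in[1,T]$. Let $\bar v(s)$ be the mean of $v$ on $[s,s+h]$, and put $m_h(s)=\bar v(s)-\min_{[s,s+h]}v$. For $0\le\xi<(1+\eta)h$ and $l\ge1$ let

$$
I_l=[\sigma_l,\sigma_l+h],\qquad \sigma_l=s^*+\eta h+\xi+(l-1)(1+\eta)h .
$$

Let $\nu_l$ be the uniform probability measure on $I_l$ minus the point mass at a minimizer of $v$ on $I_l$. Let $\nu_0$ be the point mass at $s^*$ minus the uniform probability measure on $[-2T,-T]$. Then $\int v\,d\nu_l=m_h(\sigma_l)$ and $\int v\,d\nu_0=v(s^*)$.

The intervals $I_l$ and $I_{l'}$ are at distance at least $|l-l'|\eta h$. The support of $\nu_0$ lies at least $l\eta h$ to the left of $I_l$. Each $\nu_l$, $l\ge1$, is an average of differences of two point masses in $I_l$. So (10) gives

$$
|\langle\nu_l,\nu_{l'}\rangle|\le\frac1{\pi\eta^2(l-l')^2}\quad(l\ne l',\ l,l'\ge1),\qquad\quad |\langle\nu_0,\nu_l\rangle|\le\frac1{\pi\eta\,l}.
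$$

The first bound is summable and the second is square summable. Thus the off-diagonal part of the Gram matrix has operator norm bounded in terms of $\eta$ alone. With (12) we find $C_\eta>0$ such that

$$
\Big\langle\sum_{l\ge0}c_l\nu_l,\sum_{l\ge0}c_l\nu_l\Big\rangle\le\Lambda_T\,c_0^2+\Lambda_h\sum_{l\ge1}c_l^2,\qquad\text{where }\Lambda_h=\tfrac1\pi\log h+C_\eta .
$$

Apply (11) with $c_0=v(s^*)/\Lambda_T$ and $c_l=m_h(\sigma_l)/\Lambda_h$, of which only finitely many are nonzero. With $P=v(s^*)^2/\Lambda_T$ we obtain

$$
P+\frac1{\Lambda_h}\sum_{l\ge1}m_h(\sigma_l)^2\le\|v\|^2. \tag{13}
$$

**Step 3: Integration.** Integrating (13) over $\xi$ covers all $s\ge s^*+\eta h$. On $[s^*,s^*+\eta h]$ we use $m_h^2\le\Lambda_h\|v\|^2$, which follows from (11) and (12). Altogether,

$$
\int_{s^*}^\infty m_h(s)^2\,ds\le h\,\Lambda_h\big((1+2\eta)\|v\|^2-P\big).
$$

Now $\frac2\pi\int_1^T\Lambda_h\,\frac{dh}h=\Lambda^2+2C_\eta\Lambda\le\Lambda_T^2$, and $\Lambda v(s^*)^2\le\Lambda_T^2P$. Hence

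$$
\Lambda v(s^*)^2+\frac2\pi\int_1^T\!\!\int_{s^*}^\infty m_h(s)^2\,ds\,\frac{dh}{h^2}\le(1+2\eta)\,\Lambda_T^2\,\|v\|^2. \tag{14}
$$

It remains to pass from $m_h^2$ to the dips. Let $e_h(s)=\max\{|v(s)-\bar v(s)|,\,|v(s+h)-\bar v(s)|\}$. Then

$$
\operatorname{dip}_v(s,h)\le(m_h+e_h)^2\le(1+\eta)m_h^2+(1+1/\eta)e_h^2 .
$$

By Jensen's inequality, $\int e_h^2\,ds\le\frac2h\int_0^h\int|v(s+h')-v(s)|^2\,ds\,dh'$. Exchanging the order of integration gives $\int_0^\infty\!\int e_h^2\,ds\,\frac{dh}{h^2}\le\pi\|v\|^2$. By (14), the left-hand side in the lemma is at most

$$
\big((1+\eta)(1+2\eta)(\Lambda+C_\eta)^2+2(1+1/\eta)\big)\|v\|^2 .
$$

Choose first $\eta$ small and then $T$ large. ∎

Next we show that the objective grows by at most a constant factor over an exponentially long stretch of logarithmic time.

**Proposition 1 (Growth over one window).** *For every $\alpha\in(0,1)$ there are $\varepsilon_0\in(0,\frac12]$ and $C$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $T=\exp(\pi\alpha/\varepsilon)$. Then every path of a problem in $\mathcal P(\kappa,1+2\varepsilon)$ satisfies*

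$$
\varphi(s+T)\le C\big(\varphi(s)+f^*\big)\qquad\text{for all }s .
$$

*Proof.* Fix $\theta>0$ with $(1+\theta)^3\alpha^2<1$. Constants $C$ depend only on $\alpha$ and $\theta$, and $\varepsilon$ is taken small in terms of these two numbers. Note that $\Lambda=\frac1\pi\log T=\alpha/\varepsilon$.

Shift time so that the window is $[0,T]$, and put $\Phi=\varphi(0)+f^*$. From now on $x,r,y,\varphi$ are redefined outside the window to be constant on $(-\infty,0]$ and on $[T,\infty)$.

**Step 1: First contacts.** To each pair $j$ we assign a time $s_j$ and a level $\tau_j$:

- if it is in contact at time $0$, then $s_j=-T$ and $\tau_j=t(0)$;
- if its first contact in the window occurs later, then $s_j$ is that time and $\tau_j=t(s_j)$;
- if it has no contact in the window, then $s_j=T$ and $\tau_j=0$.

Both coordinates $i$ of the pair inherit the time $s_i=s_j$. Put $Z=\sum_j\tau_j^2$. A pair can be in contact only while $t\le\tau_j$, so $\int_0^Tt^2k\le Z/2$. By (3) and (4) we have $t(0)\psi(0)\le C\Phi$. Hence (5) gives

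$$
\varphi(T)\le\frac Z{2(1-\varepsilon)}+C\Phi,\qquad\quad \int|\dot r|^2\le2Z. \tag{15}
$$

**Step 2: Increments.** We claim that for $0<h\le T$ and all $s$,

$$
|r(s+h)-r(s)|^2\le2L\Big(\varphi(s+h)-\varphi(s)+\sum_{i\le2\kappa:\ s_i\le s}\operatorname{dip}_{y_i}(s,h)\Big). \tag{16}
$$

This is trivial if $[s,s+h]$ misses $(0,T)$. Otherwise neither side changes when the endpoints are moved into $[0,T]$. So let $0\le s<s'=s+h\le T$, and write $t=t(s)$. By Definition 2,

$$
r(s)^T\big(x(s')-x(s)\big)\le\sum r_i(s)\big(x_i(s')-t\big),
$$

where the sum runs over those $i$ with $r_i(s)>0$ and $x_i(s')>t$.

For such $i$ we have $s_i\le s$ and $r_i(s')=0$. Let $s''\in(s,s']$ be the first zero of $r_i$ after $s$. By continuity, $y_i(s'')=x_i(s'')=t(s'')<t$. Therefore

$$
r_i(s)\big(x_i(s')-t\big)=\big(y_i(s)-t\big)\big(y_i(s')-t\big)\le\operatorname{dip}_{y_i}(s,h),
$$

and (2) gives (16).

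**Step 3: From peaks and dips to $r$.** Let $[\,\cdot\,]$ be the seminorm defined like $\|\cdot\|$, but with $h$ restricted to $(0,T)$. Put

$$
W=\Lambda Z+\sum_{i\le2\kappa}\frac2\pi\int_1^T\!\!\int_{s_i}^\infty\operatorname{dip}_{y_i}(s,h)\,ds\,\frac{dh}{h^2}<\infty .
$$

For $h\le1$ we use $\int|r(s+h)-r(s)|^2ds\le h^2\int|\dot r|^2$. For $h\ge1$ we use (16) together with $\int(\varphi(s+h)-\varphi(s))\,ds\le h\varphi(T)$. This gives

$$
[r]^2\le2\int|\dot r|^2+2L\Lambda\varphi(T)+L(W-\Lambda Z).
$$

By (15), $L\le1+\varepsilon$ and $Z\le W/\Lambda=\varepsilon W/\alpha$, we obtain

$$
[r]^2\le(1+C\varepsilon)W+C\Lambda\Phi,\qquad\quad \varphi(T)\le W/\Lambda+C\Phi. \tag{17}
$$

**Step 4: From $r$ to $y$.** Let $\chi$ equal $1$ on $(-\infty,2T]$, equal $0$ on $[3T,\infty)$, and be affine in between. Put

$$
v=\chi\,(y-y(0))=y-y(0)-(1-\chi)\big(y(T)-y(0)\big).
$$

By (1) we have $[y]\le\varepsilon[r]$. By (1), (3) and the monotonicity of $\varphi$ we have $\sup|y-y(0)|\le C\varepsilon\sqrt{\varphi(T)}$. Further, $[\chi]^2\le2$, and the part $h>T$ of $\|v\|^2$ is at most $\frac4{\pi T}\int|v|^2\le4\sup|v|^2$. Hence

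$$
\|v\|\le\varepsilon[r]+C\varepsilon\sqrt{\varphi(T)} .
$$

For small $\varepsilon$, (17) now yields

$$
\|v\|^2\le(1+\theta)\,\varepsilon^2W+C\varepsilon^2\Lambda\Phi. \tag{18}
$$

**Step 5: From $y$ back to peaks and dips.** Let $i\in U$ belong to the pair $j$. At a contact we have $x_i\ge t>0$, hence $r_i\ge0$ and $y_i\ge t$. So in all three cases of Step 1,

$$
\tau_j\le y_i(s_i)^+\le y_i(0)^++|v_i(s_i)| .
$$

By (3), $|y_U(0)^+|^2\le(|x_U(0)|+|r(0)^+|)^2\le C\Phi$. It follows that

$$
Z\le(1+\theta)\sum_{i\in U}v_i(s_i)^2+C\Phi .
$$

For $h\le T$, the dips of $y_i$ and $v_i$ agree if $s\le T$, and those of $y_i$ vanish if $s\ge T$. We apply Lemma 2 to each $v_i$ with $s^*=s_i$ and sum over $i$. With (18) and $\varepsilon\Lambda=\alpha$,

$$
W\le(1+\theta)^2\Lambda^2\|v\|^2+C\Lambda\Phi\le(1+\theta)^3\alpha^2\,W+C\Lambda\Phi .
$$

By the choice of $\theta$ we get $W\le C\Lambda\Phi$. Then (17) gives $\varphi(T)\le C\Phi$. ∎

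**Theorem 2 (Upper bound).** *For every $\alpha\in(0,1)$ there are $K_0>1$ and $C$ such that, for $1<K\le K_0$ and all $\kappa$, every path of a problem in $\mathcal P(\kappa,K)$ has loss*

$$
\rho\le C\kappa^{\gamma'},\qquad \gamma'=C\exp\Big(-\frac{2\pi\alpha}{K-1}\Big).
$$

*Proof.* Return to the time scale $t=t_0e^{-s}$, so that $\varphi(0)=0$ by Lemma 1. Let $T=\exp(2\pi\alpha/(K-1))$ and $m=\lceil\log\kappa/(2T)\rceil$. With the constant $C$ of Proposition 1,

$$
\varphi(mT)+f^*\le(C+1)^mf^* .
$$

At time $mT$ we have $t\sqrt\kappa\le t_0$. By (3), (4) and (5), the remaining increase of $\varphi$ is at most

$$
t_0\sqrt{2L\varphi(mT)}+t_0^2\le C'\big(\varphi(mT)+f^*\big).
$$

Hence $\rho\le C''\kappa^{\log(C+1)/(2T)}$, which is the assertion. ∎

### 3.3 The worst-case exponent

**Theorem 3 (Worst-case exponent).** *For every $K>1$,*

$$
\exp\Big(-\frac{2\pi\sqrt K}{K-1}\Big)\le\gamma(K)\le\frac{\sqrt K}{\sqrt K+1}.
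$$

*Moreover,*

$$
\lim_{K\downarrow1}\,(K-1)\log\frac1{\gamma(K)}=2\pi .
$$

*Proof.* The lower bound is Theorem 1. It shows that the upper limit of $(K-1)\log(1/\gamma(K))$ is at most $2\pi$. By Theorem 2, the lower limit is at least $2\pi\alpha$ for every $\alpha<1$.

The upper bound for general $K$ is elementary. Where $\varphi>0$, (3) and (4) give

$$
\frac d{ds}\sqrt\varphi\le\sqrt K\,\min\Big\{\sqrt\varphi+\sqrt{f^*},\ e^{-s}\sqrt{\kappa f^*}\Big\}.
$$

Use the first bound up to the time $s$ with $e^{(\sqrt K+1)s}=\sqrt\kappa$, and the second bound afterwards. This yields $\rho\le(1+\sqrt K)^2\kappa^{\sqrt K/(\sqrt K+1)}$. ∎

In particular, $0<\gamma(K)<1$ for all $K>1$, and $1-\gamma(K)$ is of order $K^{-1/2}$ as $K\to\infty$.

## 4 Comparison to the existing literature

**Regularizations of MPCC.** The convergence results in [5, 9, 10, 14] describe the stationarity type, the index and the local uniqueness of limits. Objective values are compared experimentally in [4, 10]. For penalty homotopies, Hall et al. [3] point out that starting from the convex relaxation is a heuristic without a guarantee of global optimality. Our results quantify this for continuous paths of $\mathrm D(t)$. They also apply to continuous paths of Karush-Kuhn-Tucker points of $\mathrm{KS}(t)$, since the path of Theorem 1 consists of such points.

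In Theorem 1 the limit satisfies all nondegeneracy conditions of [10], and the corners are avoided for every $t>0$. Still, $f(\bar x)$ exceeds the value reached by the Scholtes regularization by a factor of at least $c_K\kappa^\gamma$. So these properties alone cannot imply an advantage in objective value. This does not contradict the experiments in [10], which concern small and medium-sized instances. We make no claim about the worst case of $\mathrm S(t)$.

**Rounding.** Let $\tilde z\in M$ arise from $z$ by setting the smaller entry of each pair to zero. The gradient $\nabla f(z)$ vanishes on the modified coordinates, and $|\tilde z-z|\le|z_U|\le t_0$. Hence $f(\tilde z)\le\frac L2t_0^2=Kf^*$. By Theorem 1, exact path following can therefore be worse than a single rounding step by a power of $\kappa$. Returning the better of the two points gives a loss of at most $K$ in our class.

**Origin of the techniques.** The amplification in Theorem 1 is related to the logarithmic growth of triangular truncation, due to Kwapień and Pełczyński [8]. Its sharp rate $\frac1\pi\log n$ is found in Angelos, Cowen and Narayan [1]. Oswald [13] used this phenomenon for worst-case estimates of SOR. Square roots of generating functions, as in Step 1, are a classical device in such extremal problems.

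Prescribing a self-similar trajectory and fitting the data to it follows the lower bounds for greedy algorithms of Livshitz and Temlyakov, sharpened by Klusowski and Siegel [6]. Liu and Barber [11] give guarantees in terms of the condition number for thresholding methods on sparsity constraints.

The bound on a single peak in Lemma 2 is a logarithmic embedding of Brezis-Gallouet type [2], close in spirit to the Rademacher-Menshov inequality. The passage from a Gram matrix to (13) is the usual generalized Bessel inequality. What our argument adds is the increment bound (16) for paths that change branches, and the joint estimate of peaks and dips with the same constant as for one peak.

**Limits of the results.** A path in the sense of Definition 3 need not exist, because a branch of minimizers may end at a re-entering corner. Theorem 2 does not cover methods that jump there, or solvers that leave the path between two parameter values. The exponent $\gamma(K)$ is determined on the logarithmic scale as $K\to1$, and $1-\gamma(K)$ up to a constant factor as $K\to\infty$. Its exact value for fixed $K$ remains open.
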